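\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Number of Inner Passes for\\ Convex Finite-Sum Composition Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On general convex problems, the com-SVR-ADMM algorithm of Yu and Huang samples its derivatives but recomputes the average of all $m$ inner functions at every step. We ask whether these passes can be avoided, and show that the answer is set by the modulus of continuity $\phi$ of the outer gradients. For every concave $\phi$, with unit Lipschitz constants and diameter, the best possible error after $\Theta(mS)$ queries is
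$\Theta\big(S^{-1/2}[\phi(m^{-1/2}S^{-3/2})+m^{-1/2}]\big)$, with absolute constants. For $\nu$-H\"older outer gradients, the query complexity is therefore
$\Theta\big(m+\epsilon^{-2}+m^{(1+2\nu)/(1+3\nu)}\epsilon^{-2/(1+3\nu)}\big)$.
The lower bound holds for all randomized algorithms, even when the outer function is convex and known. The upper bound is attained by a new algorithm that runs a biased inner loop and corrects it with one exact evaluation at a random iterate.
\end{abstract}

\section{Introduction}
Yu and Huang \cite{yu} studied the linearly constrained composition problem
\begin{equation}\label{eq:problem}
\min_{x\in\X,\ \omega}\ F(x)+R(\omega)\quad\text{s.t.}\quad Ax+B\omega=0,
\qquad F(x)=\frac1n\sum_{i=1}^n f_i\Big(\frac1m\sum_{j=1}^m g_j(x)\Big).
\end{equation}
The functions $g_j:\R^q\to\R^r$ and $f_i:\R^r\to\R$ are reached through an oracle, while $A$, $B$, the convex set $\X$ and the convex regularizer $R$ are known. Write $g$ and $f$ for the averages of the $g_j$ and the $f_i$, so that $\nabla F(x)=\partial g(x)^T\nabla f(g(x))$.

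Both derivatives in this product can be sampled without bias, but sampling the argument $g(x)$ creates a bias. For general convex $F$, Algorithm~2 of \cite{yu} avoids it by computing $g(x)$ exactly at every step. We call this an \emph{inner pass}. It costs $m$ queries, against four for the rest of the step. In return, no smoothness constant of the $f_i$ is needed. At the other extreme, the methods that estimate $g(x)$ from mini-batches assume that $\nabla f_i$ is Lipschitz.

We ask whether a pass at every step is necessary in the setting of \cite{yu}, and how the required number of passes falls as the outer functions become smoother. We answer both questions up to absolute constants, for every degree of outer smoothness.

\subsection{Motivating Examples}
The first example is risk-averse learning. Let $h_1,\dots,h_m$ be smooth convex Lipschitz losses with average $\bar h$, let $\rho$ be a differentiable convex penalty with $0\le\rho'\le1$, and put
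\[
F(x)=\bar h(x)+\frac1m\sum_{i=1}^m\rho\big(h_i(x)-\bar h(x)\big).
\]
This fits (\ref{eq:problem}) with $g_j(x)=(x,h_j(x))$ and $f_i(x,y)=h_i(x)+\rho(h_i(x)-y)$. The objective is convex, being a convex nondecreasing function of $(h_1,\dots,h_m)$, although $f_i$ is nonincreasing in $y$. If $\rho(t)$ behaves like $\max\{t,0\}^{1+\nu}$ near zero, with $0<\nu<1$, the outer gradients are only $\nu$-H\"older.

The second example is policy evaluation. Replacing the squared Bellman residual used in \cite{yu} by a robust loss that behaves like $|t|^{1+\nu}$ near zero again gives $\nu$-H\"older outer gradients. Both examples lie between the two extremes above.

\subsection{Related Works}
Stochastic composition was introduced in \cite{wfl}, where an $O(\epsilon^{-4})$ bound was proved for convex $F$ with smooth outer and nonsmooth inner functions. Variance reduction for the finite-sum problem began with \cite{lian}. For general convex $F$, \cite{lin} obtained $O((m+n)\log(1/\epsilon)+\epsilon^{-3})$ queries, and \cite{xu} lowered the exponent $3$ to $2.5$. With smooth layers and bounded variances, $O(\epsilon^{-2})$ samples suffice \cite{jiang}. Multilevel Monte Carlo is another way to control the bias \cite{blanchet,hu}. These composition results use Lipschitz outer gradients.

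Fewer results dispense with that assumption. Theorem~3 of \cite{yu} gives the rate $O(1/\sqrt S)$ with $\Theta(m)$ inner queries per iteration, that is, $O(m\epsilon^{-2})$ inner queries in all. Zhang and Lan \cite{zl} reach $O(\epsilon^{-2})$ for nonsmooth layers, but require every layer to be convex, and the outer one to be nondecreasing unless the inner one is affine. Stationary points under relative smoothness are studied in \cite{liu}. For convex sums of smooth nonconvex functions, without composition, the complexity has the form $m+m^{3/4}\epsilon^{-1/2}$ up to logarithms \cite{az,zg}. We know of no earlier work that relates the dependence on $m$ in (\ref{eq:problem}) to the modulus of the outer gradients.

Our proofs borrow several ideas. The two-loop structure of the algorithm follows gradient sliding \cite{lan}, with regularized dual averaging \cite{xiao} inside. We pair anytime averaging \cite{cut} with recursive momentum \cite{storm}, as Dahan and Levy \cite{dl} do for gradients. Debiasing the proximal center of an accelerated method appears in \cite{asi,recapp}, and treating weak smoothness as smoothness with an additive error goes back to \cite{dgn}.

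The lower bound starts from the staggered maximum of \cite{ny}, smoothed in the spirit of \cite{gn}, and uses flat regions against randomized algorithms as in \cite{ws}. A maximum over exponentially many codewords appears in \cite{feldman}. Spreading a hidden direction over all components behind smooth gates appears in \cite{peng}, where it is done with weakly biased signs for ordinary nonconvex sums. We use Shamir's secret sharing \cite{shamir} instead, and let the outer function decode the secret.

\subsection{Contribution}
In this summary, the Lipschitz and H\"older constants and the diameter of $\X$ equal one. Convexity is assumed of $F$, and not of its layers.
\begin{itemize}
\item For every concave modulus of the outer gradients, we determine the query complexity of (\ref{eq:problem}) up to absolute constants. It does not depend on $n$. For $\nu$-H\"older outer gradients, $0\le\nu\le1$, it is
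\begin{equation}\label{eq:headline}
\Theta\Big(m+\epsilon^{-2}+m^{\frac{1+2\nu}{1+3\nu}}\,\epsilon^{-\frac{2}{1+3\nu}}\Big).
\end{equation}
\item The upper bound comes from a new algorithm, com-SPOT. It needs no smoothness constant of the inner maps and takes only $O(\epsilon^{-2})$ derivative queries. For instance, when $\nu=1/3$ and $m=\epsilon^{-2}$, its total cost is $O(\epsilon^{-8/3})$, whereas a pass at every step costs $\Theta(\epsilon^{-4})$.
\item With no outer modulus, which is the convex setting of \cite{yu}, $\Omega(m\epsilon^{-2})$ inner queries are necessary. The full pass is thus justified there. This holds for a known, convex, nondecreasing outer function, so the convexity of the inner layer cannot be dropped from \cite{zl} in favor of convexity of $F$.
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and, as in \cite{yu}, for the spectral norm of a matrix. The Jacobian of $g_j$ is $\partial g_j$. A \emph{modulus} is a function $\phi:[0,\infty)\to[0,\infty)$ that is concave and nondecreasing, with $\phi(0)=0$. It may jump at $0$. Since $\phi(t)/t$ is nonincreasing,
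\begin{equation}\label{eq:modulus}
\phi(t_0)\min\{1,t/t_0\}\le\phi(t)\le\phi(t_0)(1+t/t_0)\qquad(t\ge0,\ t_0>0).
\end{equation}

\section{Algorithm}
We collect the known parts of (\ref{eq:problem}) in the convex function
\[
\psi(x)=\min\{R(\omega):Ax+B\omega=0\}\ \text{ for }x\in\X,\qquad \psi(x)=+\infty\ \text{ for }x\notin\X .
\]
The task is then to minimize $\Phi=F+\psi$. An \emph{inner query} $(j,x)$, with $x\in\X$, returns $g_j(x)$ and $\partial g_j(x)$. An \emph{outer query} $(i,y)$ returns $f_i(y)$ and $\nabla f_i(y)$. Cost is measured in queries. A proximal step for $\psi$ is a convex program in the known data and uses no queries, so we take it exactly instead of splitting it as ADMM does.

Algorithm~\ref{alg} runs $S$ stages of $K$ steps. It computes $g$ exactly twice per stage: at a reference point $\tilde x$, and at one randomly chosen iterate. We call the second evaluation a \emph{spot check}. All indices are drawn independently, and uniformly unless another law is given.

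\begin{algorithm}[t]
\caption{com-SPOT}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $S$, $K\in\{1,\dots,m\}$, $b=\lceil m/K\rceil$, $\eta>0$, $\bar x^0=z^0\in\operatorname{dom}\psi$;
\FOR{$s=1$ {\bfseries to} $S$}
\STATE $\alpha=\frac2{s+1}$, \ $\eta_s=s\eta$, \ $z=z^{s-1}$, \ $P(u)=(1-\alpha)\bar x^{s-1}+\alpha u$;
\STATE $x_0=\tilde x=P(z)$, \ $y_0=g(\tilde x)$; \hfill($m$ queries)
\FOR{$k=1$ {\bfseries to} $K$}
\STATE $u_k=\arg\min_u\ \frac1K\sum_{l<k}\ip{v_l}{u}+\frac kK\psi(u)+\frac{\sqrt{k/K}}{4\eta_s}\|u-z\|^2$;
\STATE $\bar u_k=\frac1k\sum_{l\le k}u_l$, \ $x_k=P(\bar u_k)$;
\STATE draw a batch $\mathcal B_k$ of $b$ indices with replacement and form $y_k$ by (\ref{eq:track}); \hfill($3b$ queries)
\STATE draw $i_k,j_k$ and set $v_k=\partial g_{j_k}(x_k)^T\nabla f_{i_k}(y_k)$; \hfill($2$ queries)
\ENDFOR
\STATE draw $i,j$, draw $\hat k$ with law $\pi$, and form $c$ by (\ref{eq:spot}); \hfill($m+3$ queries)
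\STATE $z^s=\arg\min_u\ \ip{c+\frac1K\sum_kv_k}{u}+\psi(u)+\frac1{2\eta_s}\|u-z\|^2$, \ \ $\bar x^s=x_K$;
\ENDFOR
\STATE {\bfseries Output:} $\bar x^S$, and an $\bar\omega$ attaining $\psi(\bar x^S)$.
\end{algorithmic}
\end{algorithm}

\subsection{Tracking the Inner Average}
The points $x_k$ are running averages, so they move slowly and $g(x_k)$ can be followed recursively:
\begin{equation}\label{eq:track}
ky_k=(k-1)y_{k-1}+g(\tilde x)+\frac1b\sum_{j\in\mathcal B_k}\xi_{k,j},
\qquad \xi_{k,j}=kg_j(x_k)-(k-1)g_j(x_{k-1})-g_j(\tilde x).
\end{equation}
This takes $O(m)$ queries over a whole stage. The tracking error is largest in the early steps. For this reason, step~6 adds its quadratic regularization with the front-loaded weights
\begin{equation}\label{eq:pi}
\pi_k=\frac{\sqrt k-\sqrt{k-1}}{\sqrt K}\ \ge\ \frac1{2\sqrt{kK}},\qquad \sum_{k=1}^K\pi_k=1 .
\end{equation}

\subsection{Removing the Bias by a Spot Check}
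The vector $v_k$ is biased, since it uses $y_k$ in place of $g(x_k)$. The usual analysis would multiply this bias by the distance to the optimum, which is too costly. We therefore measure it at one step $\hat k$, drawn with the probabilities (\ref{eq:pi}):
\begin{equation}\label{eq:spot}
c=\frac1{K\pi_{\hat k}}\,\partial g_j(x_{\hat k})^T\Big(\nabla f_i\big(g(x_{\hat k})\big)-\nabla f_i(y_{\hat k})\Big).
\end{equation}
In expectation, $c$ cancels the average bias of the stage. After it is applied to the center $z^s$, the bias is multiplied only by the short distance $\|u_k-z\|$ travelled within the stage.

\section{Theoretical Results}
We list the assumptions first. All proofs are in the appendix.

\begin{assumption}\label{a:convex}
$\X$ is compact and convex with diameter at most $D$, and $F$ is convex on $\X$. The function $\psi$ is proper and lower semicontinuous, and the minimum defining it is attained wherever it is finite.
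\end{assumption}

The conditions on $\psi$ hold automatically if $B$ is invertible and $R$ is finite, as in Theorem~3 of \cite{yu}.

\begin{assumption}\label{a:lip}
All $f_i$ and $g_j$ are continuously differentiable, with $\|\nabla f_i\|\le C_f$ on $\R^r$ and $\|\partial g_j\|\le C_G$ on $\X$. We put $C_F=C_fC_G$.
\end{assumption}

\begin{assumption}\label{a:mod}
For a modulus $\phi\le2C_f$, we have $\|\nabla f_i(y)-\nabla f_i(y')\|\le\phi(\|y-y'\|)$ for all $i,y,y'$.
\end{assumption}

Assumption~\ref{a:mod} is no restriction if $\phi=2C_f$ on $(0,\infty)$. The next condition is Assumption~4 of \cite{yu}. Our algorithm does not need it, but our main lower bound allows it.

\begin{assumption}\label{a:LF}
For all $i,j$, the map $x\mapsto\partial g_j(x)^T\nabla f_i(g(x))$ is $L_F$-Lipschitz.
\end{assumption}

The constants $C_f,C_G,D$ are positive. For real $S>0$, define
\begin{equation}\label{eq:Gamma}
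t_S=\frac{C_GD}{\sqrt{mS^3}},\qquad
\Gamma(S)=\frac{C_GD}{\sqrt S}\Big(\phi(t_S)+\frac{C_f}{\sqrt m}\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:convex}--\ref{a:mod}, run Algorithm~\ref{alg} with $\eta=D/(\Lambda S^{3/2})$, where $\Lambda=240C_G\phi(t_S)+2C_F/\sqrt K$. Then the output is feasible and
\[
\E\,\Phi(\bar x^S)-\min\Phi\ \le\ \frac{C_GD}{\sqrt S}\Big(244\,\phi(t_S)+\frac{4C_f}{\sqrt K}\Big).
\]
Each stage uses at most $8m$ inner values, $K+1$ Jacobians and $K+2$ outer gradients, hence at most $13m$ queries.
\end{theorem}

With $K=m$, the error is at most $244\,\Gamma(S)$. We now show that neither term of $\Gamma$ can be improved. In all lower bounds, $\X$ is a ball of diameter $D$, $n=1$, $A=I$, $B=-I$ and $R(\omega)=C_F\operatorname{dist}(\omega,\X)$. Thus $\Phi=F$ on $\X$, and an infeasible $\omega$ cannot lower the objective. Algorithms may be randomized and adaptive, and may output any $\hat x\in\X$.

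\begin{theorem}\label{thm:lower}
Fix integers $m,S\ge1$, the parameters $C_f,C_G,D,\phi$, and $L_F\in(0,\infty]$. There are a convex, coordinatewise nondecreasing function $f$ and a finite family of tuples $(g_1,\dots,g_m)$, with $q,r=O(m^3S^5)$, such that the following holds. Every member of the family satisfies Assumptions \ref{a:convex}--\ref{a:LF}. Every algorithm that knows $f$ and makes at most $mS$ inner queries has, on some member,
\[
\E\,F(\hat x)-\min_\X F\ \ge\ 10^{-6}\min\Big\{\frac{C_GD\,\phi(t_S)}{\sqrt S},\ \frac{L_FD^2}{S^2}\Big\}.
\]
\end{theorem}

The construction also explains the scale $t_S$. Take $C_G=D=1$. The objective is a smoothed maximum of $2S$ hidden coordinates, which have to be found in order. The index of each one is shared among the $g_j$ so that half of the shares reveal nothing. A share is switched on when the previous hidden coordinate moves by about $S^{-3/2}$, so a Lipschitz $g_j$ can give it that size. The shares are orthogonal, and their average has norm about $m^{-1/2}S^{-3/2}=t_S$. The outer gradient can respond to this signal by $\phi(t_S)$.

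The remaining lower bounds are standard in nature, and part (a) is essentially due to \cite{ny}.

\begin{proposition}\label{prop:std}
Over the problems satisfying Assumptions \ref{a:convex}--\ref{a:mod}, the worst-case expected error of any algorithm is
\begin{itemize}
\item[(a)] at least $C_FD/(12\sqrt{mS})$ if it makes at most $mS$ inner queries, for an integer $S\ge1$;
\item[(b)] at least $\frac18C_GD\sup\phi$ if it makes at most $m/2$ inner queries.
\end{itemize}
\end{proposition}

Let $N(\epsilon)$ be the least number of queries that guarantees expected error at most $\epsilon$ under Assumptions \ref{a:convex}--\ref{a:mod}, for all $n$ and in all dimensions. Let $S_\epsilon>0$ be the solution of $\Gamma(S)=\epsilon$.

\begin{corollary}\label{cor:main}
For $0<\epsilon<\frac18C_GD\sup\phi$,
\[
N(\epsilon)=\Theta(m+mS_\epsilon),
\]
with absolute constants. Algorithm~\ref{alg} attains this bound with only $O(C_F^2D^2/\epsilon^2)$ Jacobians and outer gradients. In particular, if $\phi(t)=\min\{L_ft^\nu,2C_f\}$ for $t>0$, with $\nu\in[0,1]$, then
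\[
N(\epsilon)=\Theta\left(m+\frac{C_F^2D^2}{\epsilon^2}
+\min\left\{m^{\frac{1+2\nu}{1+3\nu}}\Big(\frac{L_f(C_GD)^{1+\nu}}{\epsilon}\Big)^{\frac2{1+3\nu}},\ \frac{mC_F^2D^2}{\epsilon^2}\right\}\right).
\]
\end{corollary}

With unit constants this is (\ref{eq:headline}). At $\nu=1$, the last term of (\ref{eq:headline}) is $m^{3/4}\epsilon^{-1/2}\le m+\epsilon^{-2}$. Composition then costs only a constant number of passes beyond ordinary stochastic convex optimization, even with nonsmooth inner maps. This fails for every $\nu<1$: at $m=\epsilon^{-2}$, the complexity is $\Theta(\epsilon^{-(4+4\nu)/(1+3\nu)})$.

We finally return to the two convex settings of \cite{yu}, neither of which has an outer modulus.

\begin{corollary}\label{cor:yu}
Under Assumptions \ref{a:convex}, \ref{a:lip} and \ref{a:LF}, with $L_F\in(0,\infty]$ and outer queries free, the optimal worst-case expected error after $mS$ inner queries, for integers $S\ge13$, is
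\[
\Theta\big(\min\{C_FD/\sqrt S,\ L_FD^2/S^2\}\big).
\]
\end{corollary}

These are the rates of $S$ exact gradient steps, so sampling the inner functions gains at most a constant factor. In particular, the rate $1/\sqrt S$ per $S$ passes in Theorem~3 of \cite{yu} cannot be improved by any algorithm.

\section{Conclusion}
We have determined the query complexity of convex finite-sum composition for every modulus of the outer gradients. Without such a modulus, the pass that com-SVR-ADMM makes at every step is unavoidable. With one, recursive tracking and one spot check per stage achieve the largest possible saving.

Our results count queries and not arithmetic, and the lower bounds are high-dimensional. The hard inner maps satisfy Assumption~\ref{a:LF} but have large second derivatives. We leave open the optimal rate when the Jacobians $\partial g_j$ also have a fixed Lipschitz constant.

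\begin{thebibliography}{99}\small
\bibitem{az} Z.~Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. \emph{ICML}, 2018.
\bibitem{asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.
\bibitem{blanchet} J.~Blanchet, D.~Goldfarb, G.~Iyengar, F.~Li, and C.~Zhou. Unbiased simulation for optimizing stochastic function compositions. arXiv:1711.07564, 2017.
\bibitem{recapp} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. arXiv:2206.08627, 2022.
\bibitem{cut} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{storm} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{dl} T.~Dahan and K.~Y. Levy. Do stochastic, feel noiseless: Stable stochastic optimization via a double momentum mechanism. arXiv:2304.04172.
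\bibitem{dgn} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146, 2014.
\bibitem{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NIPS}, 2016.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{hu} Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem{jiang} W.~Jiang, B.~Wang, Y.~Wang, L.~Zhang, and T.~Yang. Optimal algorithms for stochastic multi-level compositional optimization. \emph{ICML}, 2022.
\bibitem{lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 159, 2016.
\bibitem{lian} X.~Lian, M.~Wang, and J.~Liu. Finite-sum composition optimization via variance reduced gradient descent. arXiv:1610.04674, 2016.
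\bibitem{lin} T.~Lin, C.~Fan, M.~Wang, and M.~I. Jordan. Improved sample complexity for stochastic compositional variance reduced gradient. arXiv:1806.00458, 2018.
\bibitem{liu} Y.~Liu and S.~Davanloo Tajbakhsh. Stochastic composition optimization of functions without Lipschitz continuous gradient. arXiv:2207.09364, 2022.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nes} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{shamir} A.~Shamir. How to share a secret. \emph{Commun. ACM}, 22, 1979.
\bibitem{tseng} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
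\bibitem{wfl} M.~Wang, E.~X. Fang, and H.~Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. \emph{Math. Program.}, 161, 2017.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.
\bibitem{xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR}, 11, 2010.
\bibitem{xu} Y.~Xu and Y.~Xu. Katyusha acceleration for convex finite-sum compositional optimization. arXiv:1910.11217, 2019.
\bibitem{yu} Y.~Yu and L.~Huang. Fast stochastic variance reduced ADMM for stochastic composition optimization. arXiv:1705.04138, 2017.
\bibitem{zl} Z.~Zhang and G.~Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.
\bibitem{zg} D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. \emph{ICML}, 2019.
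\end{thebibliography}

\section{Appendix}
The proofs of the two theorems are independent, and each has its own auxiliary notation.

\subsection{Proof of Theorem \ref{thm:upper}}
Let $x^*$ minimize $\Phi$. The points $u_k,x_k,z^s,\bar x^s$ all lie in $\operatorname{dom}\psi\subseteq\X$. Every random variable below takes finitely many values. In the three lemmas we fix a stage $s$ and write
\[
d_k=\|u_k-z\|,\qquad V=\sum_{k=1}^K\pi_kd_k^2,\qquad e_k=y_k-g(x_k).
\]

\begin{lemma}\label{lem:track}
$\displaystyle \E\sum_{k=1}^K\frac{\|e_k\|^2}{K^2\pi_k}\le\frac{300\,\alpha^2C_G^2}{m}\,\E V$.
\end{lemma}
\begin{proof}
Let $\bar\xi_k=\frac1m\sum_j\xi_{k,j}$. By (\ref{eq:track}),
\[
ke_k-(k-1)e_{k-1}=\frac1b\sum_{j\in\mathcal B_k}(\xi_{k,j}-\bar\xi_k).
\]
The point $x_k$ is fixed before $\mathcal B_k$ is drawn. Hence these are martingale differences, with conditional second moment at most $\frac1b\max_j\|\xi_{k,j}\|^2$.

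We have $(k-1)(x_k-x_{k-1})=\alpha(u_k-\bar u_k)$ and $x_k-\tilde x=\alpha(\bar u_k-z)$. With $\bar d_k=\frac1k\sum_{l\le k}d_l\ge\|\bar u_k-z\|$, this gives
\[
\|\xi_{k,j}\|\le(k-1)\|g_j(x_k)-g_j(x_{k-1})\|+\|g_j(x_k)-g_j(\tilde x)\|\le\alpha C_G(d_k+2\bar d_k).
\]
Hardy's inequality states that $\sum_{l\le k}\bar d_l^{\,2}\le4\sum_{l\le k}d_l^2$. By the triangle inequality in $\ell_2$, it follows that $\sum_{l\le k}(d_l+2\bar d_l)^2\le25\sum_{l\le k}d_l^2$. Therefore
\[
\E\|e_k\|^2\le\frac{25\alpha^2C_G^2}{bk^2}\sum_{l\le k}\E d_l^2 .
\]
By (\ref{eq:pi}), $1/(K^2\pi_k)\le2\sqrt k\,K^{-3/2}$ and $\sum_{k\ge l}k^{-3/2}\le3l^{-1/2}\le6\sqrt K\pi_l$. Thus
\[
\E\sum_k\frac{\|e_k\|^2}{K^2\pi_k}
\le\frac{50\alpha^2C_G^2}{bK^{3/2}}\sum_l\E d_l^2\sum_{k\ge l}k^{-3/2}
\le\frac{300\alpha^2C_G^2}{bK}\E V,
\]
and $bK\ge m$.
\end{proof}

\begin{lemma}\label{lem:regret}
For every outcome of the random draws,
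\begin{multline*}
\frac1K\sum_{k=1}^K\big[\ip{v_k}{u_k-x^*}+\psi(u_k)-\psi(x^*)\big]\\
\le\frac{\|x^*-z\|^2-\|x^*-z^s\|^2}{2\eta_s}-\frac V{4\eta_s}+\ip{c}{x^*-z}+\eta_s\|c\|^2+\frac{2\eta_sC_F^2}K .
\end{multline*}
\end{lemma}
\begin{proof}
Put $\ell_k(u)=\frac1K(\ip{v_k}{u}+\psi(u))+\frac{\pi_k}{4\eta_s}\|u-z\|^2$ and $J_k=\sum_{l\le k}\ell_l$, with $J_0=0$. By step~6, $u_k$ minimizes $J_k-\frac1K\ip{v_k}{\cdot}$, which is strongly convex with parameter $a_k=\sqrt{k/K}/(2\eta_s)$. Since $\|v_k\|\le C_F$, for all $u$ we have
\[
J_k(u)\ge J_k(u_k)+\frac1K\ip{v_k}{u-u_k}+\frac{a_k}2\|u-u_k\|^2
\ge\min J_{k-1}+\ell_k(u_k)-\frac{\eta_sC_F^2}{K^{3/2}\sqrt k}.
\]
Minimize over $u$ and sum over $k$. With $\bar v=\frac1K\sum_kv_k$ and $\min J_K\le J_K(z^s)$, we obtain
\[
\frac1K\sum_k\big[\ip{v_k}{u_k}+\psi(u_k)\big]+\frac V{4\eta_s}
\le\ip{\bar v}{z^s}+\psi(z^s)+\frac{\|z^s-z\|^2}{4\eta_s}+\frac{2\eta_sC_F^2}K .
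\]
Strong convexity in step~12 gives
\[
\ip{\bar v}{z^s}+\psi(z^s)+\frac{\|z^s-z\|^2}{2\eta_s}
\le\ip{\bar v}{x^*}+\psi(x^*)+\ip{c}{x^*-z^s}+\frac{\|x^*-z\|^2-\|x^*-z^s\|^2}{2\eta_s}.
\]
Add the last two inequalities and use $\ip{c}{z-z^s}-\|z^s-z\|^2/(4\eta_s)\le\eta_s\|c\|^2$.
\end{proof}

\begin{lemma}\label{lem:stage}
Suppose that $\|\nabla f_i(y)-\nabla f_i(y')\|\le\Delta+L\|y-y'\|$ for all $i,y,y'$, and that $120\,\alpha\eta_sLC_G^2\le\sqrt m$. Let $\epsilon_s=\E\Phi(\bar x^s)-\Phi(x^*)$ and $\Sigma^2=12C_G^2\Delta^2+2C_F^2/K$. Then
\[
\epsilon_s\le(1-\alpha)\epsilon_{s-1}+\alpha\Big(\frac{\E\|x^*-z^{s-1}\|^2-\E\|x^*-z^s\|^2}{2\eta_s}+\eta_s\Sigma^2\Big).
\]
\end{lemma}
\begin{proof}
Since $P$ is affine, $kx_k-(k-1)x_{k-1}=P(u_k)$. Convexity of $F$ then gives
\[
kF(x_k)-(k-1)F(x_{k-1})-F(P(x^*))\le\ip{\nabla F(x_k)}{P(u_k)-P(x^*)}=\alpha\ip{\nabla F(x_k)}{u_k-x^*}.
\]
Average this over $k$. We also have $F(P(x^*))\le(1-\alpha)F(\bar x^{s-1})+\alpha F(x^*)$ and $\psi(x_K)\le(1-\alpha)\psi(\bar x^{s-1})+\frac\alpha K\sum_k\psi(u_k)$. Hence $\epsilon_s\le(1-\alpha)\epsilon_{s-1}+\alpha W$, where
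\[
W=\E\,\frac1K\sum_k\big[\ip{\nabla F(x_k)}{u_k-x^*}+\psi(u_k)-\psi(x^*)\big].
\]

Let $\beta_k=\partial g(x_k)^T(\nabla f(g(x_k))-\nabla f(y_k))$. Given all draws made before $(i_k,j_k)$, the vector $v_k$ has mean $\nabla F(x_k)-\beta_k$. Given all draws made before step~11, the vector $c$ has mean $\frac1K\sum_k\beta_k$. Substitute these two facts into Lemma~\ref{lem:regret}. The terms $\ip{\beta_k}{u_k-x^*}$ and $\ip{\beta_k}{x^*-z}$ combine, and
\begin{equation}\label{eq:W}
W\le\E\Big[\frac{\|x^*-z\|^2-\|x^*-z^s\|^2}{2\eta_s}-\frac V{4\eta_s}
+\frac1K\sum_k\ip{\beta_k}{u_k-z}+\eta_s\|c\|^2\Big]+\frac{2\eta_sC_F^2}K .
\end{equation}

Put $\rho_k=C_G(\Delta+L\|e_k\|)$ and $U=\sum_k\rho_k^2/(K^2\pi_k)$. By (\ref{eq:spot}), $\|c\|\le\rho_{\hat k}/(K\pi_{\hat k})$, so $\E\|c\|^2\le\E U$. Also $\|\beta_k\|\le\rho_k$, so by Cauchy--Schwarz,
\[
\frac1K\sum_k\ip{\beta_k}{u_k-z}\le\sqrt{UV}\le2\eta_sU+\frac V{8\eta_s}.
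\]
By (\ref{eq:pi}), $\sum_k1/(K^2\pi_k)\le2$. Lemma~\ref{lem:track} and the condition on $\eta_s$ now give
\[
3\eta_s\E U\le12\eta_sC_G^2\Delta^2+\frac{1800\,\eta_s\alpha^2L^2C_G^4}{m}\E V
\le12\eta_sC_G^2\Delta^2+\frac{\E V}{8\eta_s}.
\]
When these bounds are inserted in (\ref{eq:W}), the terms in $\E V$ cancel and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By (\ref{eq:modulus}), we may take $\Delta=\phi(t_S)$ and $L=\Delta/t_S$ in Lemma~\ref{lem:stage}. Its stepsize condition holds because $\alpha\eta_s\le2\eta$ and
\[
240\,\eta LC_G^2=\sqrt m\cdot240C_G\Delta/\Lambda\le\sqrt m .
\]
Multiplying its conclusion by $s(s+1)$ gives
\[
s(s+1)\epsilon_s-(s-1)s\,\epsilon_{s-1}\le\frac{\E\|x^*-z^{s-1}\|^2-\E\|x^*-z^s\|^2}{\eta}+2s^2\eta\Sigma^2 .
\]
Sum over $s$, use $2\sum_{s\le S}s^2\le S^2(S+1)$, and divide by $S(S+1)$:
\[
\epsilon_S\le\frac{D^2}{\eta S^2}+\eta S\Sigma^2=\frac D{\sqrt S}\Big(\Lambda+\frac{\Sigma^2}\Lambda\Big).
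\]
Since $\Sigma\le4C_G\Delta+2C_F/\sqrt K\le\Lambda$, the bracket is at most $\Lambda+\Sigma\le244C_G\Delta+4C_F/\sqrt K$. Finally, $bK\le2m$, so a stage uses $2m+3bK\le8m$ inner values. The derivative counts are read off from steps 9 and 11.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We build an instance on the unit ball and rescale it at the end. Set
\[
T=2S,\qquad \delta=\frac1{2T^{3/2}},\qquad h=\frac\delta{\sqrt m},\qquad
\kappa=\frac\delta8,\qquad \mu=\frac h8,\qquad \tau=\frac h{16}.
\]
Let $Q$ be the least prime with $Q\ge2(mS+1)/\tau^2$. Then $m<Q=O(m^2S^4)$, and we regard $0,1,\dots,m$ as distinct elements of the field $\mathbb F_Q$.

Let $\mathcal P$ be the set of polynomials over $\mathbb F_Q$ of degree at most $d=\lfloor m/2\rfloor$. Polynomial interpolation gives two facts.
\begin{itemize}
\item[(P1)] Distinct members of $\mathcal P$ agree on at most $m/2$ of the points $1,\dots,m$.
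\item[(P2)] If $p$ is uniform in $\mathcal P$, then $p(0)$ remains uniform given the values of $p$ at any $d$ or fewer of these points.
\end{itemize}
An instance is indexed by $p_1,\dots,p_T\in\mathcal P$. The variable is $x=(x_{k,a})$, with $1\le k\le T$ and $a\in\mathbb F_Q$. The hidden coordinates are $w_k=x_{k,p_k(0)}$.

\paragraph{The inner maps.}
Fix a $C^1$ function $\sigma:\R\to[-2\tau,2\tau]$ with $0\le\sigma'\le1$ and $\sigma(t)=t$ on $[-\tau,\tau]$. Put $\zeta(t)=t-\sigma(t)$, so that $\zeta=\zeta'=0$ on $[-\tau,\tau]$. Fix a $C^1$ function $\chi:\R\to[0,1]$ with $|\chi'|\le6$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define
\[
\chi_1(x)=1,\qquad \chi_k(x)=\chi\Big(\frac{\zeta(w_k)-\zeta(w_{k-1})}\delta\Big)\quad(2\le k\le T).
\]
The space $\R^r$ has $T$ blocks. Block $k$ has the coordinates $y^{(1)}_k$, $y^{(2)}_{k,a}$ and $y^{(3)}_{k,j',a}$, where $a\in\mathbb F_Q$ and $1\le j'\le m$. The vector $y=g^0_j(x)$ is given by
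\[
y^{(1)}_k=\zeta(w_k)-k\delta,\qquad
y^{(2)}_{k,a}=\sigma(x_{k,a}),\qquad
y^{(3)}_{k,j',a}=\delta\,\chi_k(x)\,\mathbf 1\{j'=j,\ a=p_k(j)\}.
\]
Let $g^0=\frac1m\sum_jg_j^0$. The dimensions are $q=TQ$ and $r=T(1+Q+mQ)$.

\paragraph{The outer function.}
We use the following standard fact \cite{nes}. If $C$ is compact and convex and $\mu>0$, then $y\mapsto\max_{c\in C}\{\ip cy-\frac\mu2\|c\|^2\}$ is convex and differentiable. Its gradient is the unique maximizer and is $1/\mu$-Lipschitz.

For $p\in\mathcal P$, let $c_{k,p}\in\R^r$ be defined by
\[
\ip{c_{k,p}}y=y^{(2)}_{k,p(0)}+\frac1{\sqrt m}\sum_{j=1}^my^{(3)}_{k,j,p(j)} .
\]
It has nonnegative entries and $\|c_{k,p}\|^2=2$. Let $C_k$ be the convex hull of $\{c_{k,p}:p\in\mathcal P\}$, and let $\Delta_T$ be the probability simplex in $\R^T$. Put
\[
H_k(y)=\mu+\max_{c\in C_k}\Big\{\ip cy-\frac\mu2\|c\|^2\Big\},\qquad
M(z)=\max_{\lambda\in\Delta_T}\Big\{\ip\lambda z-\frac\kappa2\|\lambda\|^2\Big\},
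\]
\[
Z_k(y)=y^{(1)}_k+H_k(y),\qquad f^0(y)=M\big(Z_1(y),\dots,Z_T(y)\big).
\]
The function $f^0$ does not depend on $p_1,\dots,p_T$. The maximizer $\lambda=\nabla M(z)$ satisfies
\begin{equation}\label{eq:local}
z_k\le z_{k'}-\kappa\ \text{ for some }k'\quad\Longrightarrow\quad\lambda_k=0 .
\end{equation}
Indeed, if $\lambda_k>0$, optimality gives $z_k>z_k-\kappa\lambda_k\ge z_{k'}-\kappa\lambda_{k'}\ge z_{k'}-\kappa$.

\begin{lemma}\label{lem:reg}
The function $f^0$ is convex and coordinatewise nondecreasing. Its gradient has norm at most $\sqrt3$ and is $32/h$-Lipschitz. Each $g_j^0$ is $C^1$ with $\|\partial g_j^0\|\le13$.
\end{lemma}
\begin{proof}
The functions $M$ and $Z_k$ are convex with nonnegative gradients, which proves the first claim. The vectors $\nabla Z_k$ lie in disjoint blocks, have norm at most $\sqrt3$, and are $1/\mu$-Lipschitz. Hence $Z=(Z_k)_k$ is $\sqrt3$-Lipschitz, and $\lambda(y)=\nabla M(Z(y))$ is $\sqrt3/\kappa$-Lipschitz. From $\nabla f^0=\sum_k\lambda_k\nabla Z_k$ we get $\|\nabla f^0\|\le\sqrt3$ and
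\[
\|\nabla f^0(y)-\nabla f^0(y')\|\le\sqrt3\,\|\lambda(y)-\lambda(y')\|+\frac{\|y-y'\|}\mu
\le\Big(\frac{24}\delta+\frac8h\Big)\|y-y'\|.
\]
As $h\le\delta$, the constant is at most $32/h$.

Now differentiate $g_j^0$ in a unit direction $\dot x$. The parts $y^{(1)}$ and $y^{(2)}$ each change at a rate of at most $1$. In block $k$, only one coordinate of $y^{(3)}$ can change. Its rate is zero for $k=1$, and at most $6(|\dot w_k|+|\dot w_{k-1}|)$ otherwise. So $y^{(3)}$ changes at a rate of at most $12$, and $\sqrt{1+1+144}\le13$.
\end{proof}

The next lemma shows that the nonconvex parts of the inner maps cancel exactly in the composition.

\begin{lemma}\label{lem:identity}
Let $F^0=f^0\circ g^0$ and $z^\circ_k=w_k-k\delta+h$. For all $x$ and $j$,
\[
F^0(x)=M(z^\circ),\qquad \partial g^0_j(x)^T\nabla f^0(g^0(x))=\nabla F^0(x).
\]
In particular, $F^0$ is convex, $\|\nabla F^0\|\le1$, and $\nabla F^0$ is $8/\delta$-Lipschitz.
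\end{lemma}
\begin{proof}
Let $y=g^0(x)$ and $z=Z(y)$. By the definitions,
\begin{equation}\label{eq:score}
\ip{c_{k,p}}y=\sigma(x_{k,p(0)})+h\,\chi_k(x)\,\frac{|\{1\le j\le m:p(j)=p_k(j)\}|}m .
\end{equation}
Call $k$ \emph{open} if $\chi_k(x)=1$, and \emph{closed} otherwise. The index $1$ is open.

Suppose that $k$ is open, and write $c=c_{k,p_k}$. For $p\ne p_k$, (P1) and (\ref{eq:score}) give
\[
\ip{c-c_{k,p}}y\ge h/2-4\tau=2\mu .
\]
Since $\|c\|^2=2$ and $\ip{c_{k,p}}c\ge0$, we get $\ip{c_{k,p}-c}{y-\mu c}\le0$ for all $p$. This is the optimality condition for $c$ in the definition of $H_k(y)$. Hence
\[
\nabla H_k(y)=c_{k,p_k},\qquad H_k(y)=\sigma(w_k)+h,\qquad z_k=z_k^\circ .
\]

Suppose that $k$ is closed. Then $\zeta(w_k)-\zeta(w_{k-1})<\delta/2$, that is, $y^{(1)}_k<y^{(1)}_{k-1}-\delta/2$. Let $k'$ be the last open index before $k$. Applying this inequality to $k'+1,\dots,k$ gives $y^{(1)}_k<y^{(1)}_{k'}-\delta/2$. By (\ref{eq:score}) and the open case,
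\[
\max\{z_k,z_k^\circ\}\le y^{(1)}_k+h+2\tau+\mu,\qquad z_{k'}=z^\circ_{k'}\ge y^{(1)}_{k'}+h-2\tau .
\]
So in both $z$ and $z^\circ$, entry $k$ is below entry $k'$ by at least $\delta/2-4\tau-\mu=\delta/2-3h/8\ge\kappa$.

By (\ref{eq:local}), the maximizers for $M(z)$ and $M(z^\circ)$ are both supported on the open indices, where $z$ and $z^\circ$ agree. They are therefore the same vector $\lambda$, and $M(z)=M(z^\circ)$. Finally,
\[
\partial g_j^0(x)^T\nabla f^0(y)=\sum_{k\text{ open}}\lambda_k\nabla_x\big[\zeta(w_k)+\sigma(w_k)+h\chi_k(x)\big]
=\sum_k\lambda_k\nabla_xw_k=\nabla F^0(x).
\]
Here we used that, for open $k$, the function $\chi_k$ is at its maximum and has zero gradient.
\end{proof}

\begin{lemma}\label{lem:hide}
Draw $p_1,\dots,p_T$ independently and uniformly from $\mathcal P$. Suppose that an algorithm makes at most $mS$ queries to the $g_j^0$ in the unit ball, and outputs $\hat x$ in that ball. Then
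\[
\E\Big[F^0(\hat x)-\min_{\|x\|\le1}F^0(x)\Big]\ge\frac1{4\sqrt T}.
\]
\end{lemma}
\begin{proof}
Condition on the random seed, so that the algorithm is deterministic. We may assume that it makes exactly $mS$ queries and stays in the unit ball, whatever answers it receives. Treat its output as query number $mS+1$. Divide the queries into consecutive phases of length $d+1$. There are at most $T$ phases, since $T(d+1)\ge S(m+1)\ge mS+1$.

Consider a modified oracle. In phase $k$, it answers $(j,x)$ with the value and Jacobian of the map obtained from $g^0_j$ by replacing $\zeta(w_l)$ with $0$ for all $l\ge k$. This replacement makes $\chi_l=0$ for $l>k$. The answer is therefore determined by $(j,x)$, by $p_1,\dots,p_{k-1}$, and by the single value $p_k(j)$. Call a query in phase $k$ \emph{quiet} if $|w_l|\le\tau$ for all $l\ge k$. On a quiet query, the modified and true answers coincide, because $\zeta=\zeta'=0$ on $[-\tau,\tau]$.

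Run the algorithm against the modified oracle, and consider one query in phase $k$. Condition on $p_1,\dots,p_{k-1}$ and on the sequence of at most $d$ pairs $(j,p_k(j))$ from earlier queries in this phase. These data determine the query point $x$. Each earlier index $j$ is itself determined by the data preceding it, so $p_k$ is conditionally uniform among the polynomials with the recorded values. By (P2), $p_k(0)$ is conditionally uniform. So is $p_l(0)$ for every $l>k$, by independence.

A point of the unit ball has at most $\tau^{-2}$ coordinates of absolute value above $\tau$. The query thus fails to be quiet with probability at most $1/(\tau^2Q)$. By the choice of $Q$, all $mS+1$ queries are quiet with probability at least $1/2$. On this event, the run coincides with the true run by induction, and the output has $|w_T|\le\tau$.

For such an output, Lemma~\ref{lem:identity} gives
\[
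F^0(\hat x)\ge z_T^\circ-\kappa/2\ge-\tau-T\delta+h-\kappa/2 .
\]
At the unit vector with $w_k=-1/\sqrt T$ for all $k$, it gives $F^0\le\max_kz_k^\circ=-1/\sqrt T-\delta+h$. Since $\tau+\kappa/2\le\delta$, the error is at least $1/\sqrt T-T\delta=1/(2\sqrt T)$. The error is nonnegative on the complementary event, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\X$ be the ball of radius $D/2$ about the origin, and put
\[
\theta=\frac{C_GD}{26},\qquad \gamma=\frac1{5000}\min\Big\{\phi(t_S),\frac{L_FD}{C_GS^{3/2}}\Big\},\qquad
g_j(x)=\theta g_j^0(2x/D),\qquad f(y)=\gamma\theta f^0(y/\theta).
\]
Then $F(x)=\gamma\theta F^0(2x/D)$ is convex. Lemma~\ref{lem:reg} gives $\|\partial g_j\|\le C_G$ and $\|\nabla f\|\le\sqrt3\gamma\le C_f$.

We have $\theta h=t_S/(104\sqrt2)$, so $32/(\theta h)\le5000/t_S$. For $t=\|y-y'\|$, Lemma~\ref{lem:reg} and (\ref{eq:modulus}) give
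\[
\|\nabla f(y)-\nabla f(y')\|\le\gamma\min\{2\sqrt3,\ 5000\,t/t_S\}\le\phi(t_S)\min\{1,t/t_S\}\le\phi(t).
\]
By Lemma~\ref{lem:identity}, each map in Assumption~\ref{a:LF} equals $\nabla F$, whose Lipschitz constant is at most
\[
\gamma\theta\cdot\frac4{D^2}\cdot\frac8\delta\le\frac{7\gamma C_GS^{3/2}}D\le L_F .
\]
All four assumptions therefore hold. By Lemma~\ref{lem:hide}, the expected error averaged over the family is at least
\[
\frac{\gamma\theta}{4\sqrt{2S}}=\frac{\gamma C_GD}{104\sqrt2\,\sqrt S}.
\]
Some member has at least this expected error, and $5000\cdot104\sqrt2<10^6$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:std} and the Corollaries}
\begin{proof}[Proof of Proposition \ref{prop:std}]
(a) Construct $F^0$ as above, with $(1,mS)$ in place of $(m,S)$. Take $r=1$, $f(y)=C_fy$, and $g_j(x)=\frac12C_GD\,F^0(2x/D)$ for every $j$. Assumptions \ref{a:convex}--\ref{a:mod} hold by Lemma~\ref{lem:identity}. By the chain rule, a query to any $g_j$ can be answered from one query to $g_1^0$. Lemma~\ref{lem:hide} then gives an error of at least $\frac12C_FD/(4\sqrt{2mS})\ge C_FD/(12\sqrt{mS})$.

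(b) Fix $t>0$ and take $q=r=1$, $\X=[-D/2,D/2]$. Let $f$ be convex with $f'(y)=\frac12\phi(t)\max\{-1,\min\{1,y/t\}\}$. By (\ref{eq:modulus}), it satisfies Assumption~\ref{a:mod}. Draw $j^*\in\{1,\dots,m\}$ and $\iota\in\{\pm1\}$ uniformly, and put
\[
g_j(x)=C_Gx+\iota\,m(t+C_GD)\,\mathbf 1\{j=j^*\}.
\]
Then $F'=\iota C_G\phi(t)/2$ on $\X$. With probability at least $1/2$, the index $j^*$ is never queried. Given this event, $\iota$ is uniform and independent of the output, so the conditional expected error is $C_GD\phi(t)/4$. Now take the supremum over $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The function $\Gamma$ is continuous and decreases strictly from $\infty$ to $0$, so $S_\epsilon$ is well defined. Moreover,
\begin{equation}\label{eq:scale}
\Gamma(aS)\le\Gamma(S)/\sqrt a\qquad(a\ge1).
\end{equation}

For the upper bound, take $S=\lceil488^2S_\epsilon\rceil$ and $K=\min\{m,\lceil64C_F^2D^2/(\epsilon^2S)\rceil\}$. Then $\Gamma(S)\le\epsilon/488$, and each term in Theorem~\ref{thm:upper} is at most $\epsilon/2$. The total cost is at most $13mS=O(m+mS_\epsilon)$. Since $\Gamma(S)\le3C_FD/\sqrt S$, we have $S_\epsilon\le9C_F^2D^2/\epsilon^2$. As $\epsilon<C_FD$, the number of derivative queries is $O(KS)=O(C_F^2D^2/\epsilon^2)$.

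For the lower bound, Proposition~\ref{prop:std}(b) gives $N(\epsilon)>m/2$. By Theorem~\ref{thm:lower} with $L_F=\infty$ and Proposition~\ref{prop:std}(a), $mS$ queries leave a worst-case error of at least $c_0\Gamma(S)$, where $c_0=10^{-6}/2$. If $S_\epsilon\ge4/c_0^2$, take $S=\lfloor c_0^2S_\epsilon/4\rfloor$. Then $c_0\Gamma(S)\ge2\epsilon$ by (\ref{eq:scale}), so $N(\epsilon)>mS\ge c_0^2mS_\epsilon/8$. If $S_\epsilon<4/c_0^2$, the bound $m/2$ already suffices.

In the H\"older case, $\Gamma=\min\{\Gamma_1,\Gamma_2\}+\Gamma_3$, where
\[
\Gamma_1(S)=\frac{L_f(C_GD)^{1+\nu}}{m^{\nu/2}S^{(1+3\nu)/2}},\qquad
\Gamma_2(S)=\frac{2C_FD}{\sqrt S},\qquad
\Gamma_3(S)=\frac{C_FD}{\sqrt{mS}}.
\]
Let $S_l$ solve $\Gamma_l(S)=\epsilon$, and put $S'=\max\{\min\{S_1,S_2\},S_3\}$. Then $\epsilon\le\Gamma(S')\le2\epsilon$, so $S'\le S_\epsilon\le4S'$ by (\ref{eq:scale}). Substituting the three values $S_l$ gives the stated formula.
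\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:yu}]
Take $\phi=2C_f$ on $(0,\infty)$. The lower bound is Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper} with $\lfloor S/13\rfloor$ stages gives the error $O(C_FD/\sqrt S)$.

If $L_F<\infty$, averaging Assumption~\ref{a:LF} over $i$ and $j$ shows that $\nabla F$ is $L_F$-Lipschitz. For such a convex $F$, the accelerated proximal gradient method \cite[Algorithm~1]{tseng} minimizes $F+\psi$ to error $O(L_FD^2/S^2)$, using $S$ exact gradients at points of $\operatorname{dom}\psi$. Each of these gradients takes $m$ inner queries. Running whichever method has the smaller bound completes the proof.
\end{proof}

\end{document}
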